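# The Price of Fault Immunity in Day-ahead Markets with Arbitrary Independent Load Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ utilities that buy electricity as price-takers in a day-ahead market and settle their mismatches at a single spot price. Zhao, Yi, Chen, Wu and Xu showed that bidding the prediction is efficient and immune to faulty bids when the price is piece-wise linear symmetric and the errors are independent, symmetric and unimodal. We determine what survives when the errors have arbitrary shapes. We assume only that they have zero mean and finite variance, and are independent or are sums of non-decreasing functions of independent factors. Let every truthful utility face the bids that are worst for it. Under the symmetric piece-wise linear price, these $N$ worst-case imbalance costs add up to at most twice the social optimum, for every $N$. The factor 2 is exact. As $N$ grows, it cannot be improved by any rule in which each quantity bid is a function of the bidder's own error law. For asymmetric piece-wise linear prices with positive slopes and premiums, we find the exact factor and show that it equals the price of anarchy of coarse correlated equilibria. For every monotone price curve whose spread has the sign of the mismatch, we determine the factor to within 16. The main tool is a sharp covariance inequality for sums of independent random variables.

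## I. Introduction

A utility in a deregulated power system pays for its load in two steps.

- **Day-ahead market.** The utility commits to a quantity, knowing only a prediction of its net load.
- **Real-time market.** The remainder is settled at a spot price that rises with the total mismatch of all utilities.

The second step exposes each utility to everyone else's bids. A competitor that speculates or suffers a software failure changes the price at which honest prediction errors are settled.

Zhao et al. [1] found conditions under which this exposure is harmless. With a piece-wise linear symmetric price and independent symmetric unimodal errors, truthful bidding is the unique pure Nash equilibrium and minimizes the social cost. Moreover, no deviation by the others raises a truthful utility's cost.

They also note that wind prediction errors are skewed and multi-peaked, and that the price curve fitted to market data in [2] is asymmetric. In their simulations, the first feature destroys exact immunity and the second destroys the truthful equilibrium. They leave the theory of asymmetric, multi-peaked errors open. This paper gives exact worst-case guarantees in the presence of both features.

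### A. Related Work

*The first line* of related work concerns equilibria of two-settlement markets. Besides the result above, [1] treats certain nonlinear symmetric prices and non-negatively correlated Gaussian errors. Khazaei and Zhao [3] obtain an efficient and stable pure equilibrium among renewable producers when the price depends only on the sign of the total mismatch. Lin and Bitar [4] study the efficiency loss of imbalance cost sharing. More recently, Koumpis et al. [5] use anti-concentration to bound a consumer's gain from misreporting in a large market, and Eriksen and Kazempour [6] compare cooperative allocations of imbalance costs. In contrast to [3]–[6], our subject is the harm that arbitrary bids can do to a truthful participant.

*The second line* concerns guarantees that a player can secure alone. Fault immunity is taken from Gradwohl and Reingold [7]. Csóka et al. [8] design mechanisms whose individual guarantees add up to the optimum, and Csóka [9] develops prior-free versions. Deducing an equilibrium bound from such guarantees is a known step [10], related to smoothness arguments [11]. Here the settlement rule is given, and the task is to find out how good its guarantees are.

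*The third line* is probabilistic. Dong, Li and Li [12] proved that $\mathbb P(|U+V|\le x/2)\le\mathbb P(|U-V|\le x)$ for i.i.d. $U,V$, and Li and Madiman [13] extended this to groups. Lemma 1(1) below is a version for sums of non-identical variables. Lemma 1(2) is a standard comparison of characteristic functions, in the spirit of [14]. The proof of Theorem 6(1) borrows the concentration argument of Stein's method [15]. We are not aware of an earlier statement of Theorem 1.

### B. Contributions

We address three questions.

- How much can faulty bids cost truthful utilities when the errors have arbitrary shapes?
- How inefficient can the market be when utilities randomize or learn?
- Which price curves keep both losses bounded, and could another settlement rule do better?

We measure robustness by the *price of fault immunity*: the largest possible ratio of the sum of the truthful utilities' worst-case imbalance costs to the optimal social imbalance cost. The ratio is 1 in the baseline setting of [1]. In general, each utility has its own worst fault, and bounding the utilities separately loses a factor of order $\sqrt N$.

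Our errors have zero mean and finite variance, and are independent or follow a monotone factor model (Definition 1). We first consider piece-wise linear prices with positive slopes $a_1,a_2$ and positive premiums $\beta_1,\beta_2$.

- The price of fault immunity is exactly
$$\max\Big\{\frac{a_1}{a_2},\ \frac{a_2}{a_1},\ 1+\frac{\beta_1}{\beta_2},\ 1+\frac{\beta_2}{\beta_1}\Big\},$$
which is 2 for a symmetric price. The same number is the worst-case efficiency ratio of coarse correlated equilibria.
- As $N\to\infty$, no rule that maps each utility's own error law to a quantity bid beats the premium terms in this formula, even without faults.

We then go beyond this model.

- The factor 2 is an upper bound for every odd price spread that is concave for positive mismatch. For general monotone spreads with the sign of the mismatch, an explicit quantity gives the answer to within a factor 16.
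- Consider $d$ buses with independent errors, bounded nodal spreads, and a convex balancing cost at least proportional to the absolute total mismatch. The worst-case ratio is then of order $\sqrt d$, whatever the number of utilities.

Sec. II formulates the problem. Sec. III contains the main results and Sec. IV generalizes them. Sec. V evaluates the bounds for the parameters of [1], and Sec. VI concludes. All proofs are in the appendix.

## II. Problem Formulation

As in [1], we fix one hour. There are $N\ge2$ utilities, which take the day-ahead price $p_d>0$ as given. Bids are arbitrary real numbers, chosen before the errors are realized.

### A. Utility Bidding and Load Mismatch Modeling

Utility $i$ has net load $D_i$, prediction $\hat D_i$ and error $X_i=D_i-\hat D_i$. It buys $\hat D_i-\mu_i$ in the day-ahead market, and it is *truthful* if $\mu_i=0$. Write
$$S=\sum_iX_i,\qquad \mu=\sum_i\mu_i,\qquad \mu_{-i}=\mu-\mu_i .$$
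The individual mismatch is $\Delta_i=X_i+\mu_i$ and the total mismatch is $\Delta=S+\mu$.

**Definition 1.** The errors follow a *monotone factor model* if
$$X_i=\sum_{k=1}^K Y_{ik},\qquad Y_{ik}=f_{ik}(W_k),$$
where $W_1,\dots,W_K$ are independent real random variables, every $f_{ik}$ is non-decreasing, and every $Y_{ik}$ has zero mean and finite variance.

Independent errors are the case $W_k=X_k$. The definition also allows any number of common factors, such as weather, that move all affected utilities in the same direction. It requires no density, symmetry or unimodality. It is assumed throughout, except in Proposition 2.

### B. Real-time Market Spot Pricing Model

The spot price is $p_s=p_d(1+\phi(\Delta))$. The *spread* $\phi:\mathbb R\to\mathbb R$ is non-decreasing, with $\phi(0)=0$ and $s\phi(s)>0$ for $s\ne0$. The *piece-wise linear model* of [1], [2] is
$$\phi(s)=\begin{cases}a_1s+\beta_1,&s>0,\\ a_2s-\beta_2,&s<0,\end{cases}\qquad a_1,a_2,\beta_1,\beta_2>0. \tag{1}$$
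In the notation of [1], $\beta_1=b_1-1$ and $\beta_2=1-b_2$. We write $\bar a,\underline a$ for the larger and smaller slope, and define $\bar\beta,\underline\beta$ likewise. The model is *symmetric* if $a_1=a_2=a$ and $\beta_1=\beta_2=\beta$.

A spread is *S-shaped* if it is convex on $(-\infty,0)$ and concave on $(0,\infty)$. This includes (1), with or without price caps and floors. For any spread, define
$$\omega(L)=\sup_{y}\{\phi(y+L)-\phi(y)\},\qquad 
\Gamma(\phi)=\sup_{L>0}\frac{\omega(L)}{\min\{\phi(L),-\phi(-L)\}} .$$
Thus $\Gamma$ compares the largest price move that $L$ MWh can cause anywhere with the move it causes in a balanced market.

The function $\omega$ is non-decreasing and subadditive. If it is finite, then $\phi$ grows at most linearly and all costs below exist. If it is infinite, we admit only bounded errors.

### C. Cost Function and the Price of Fault Immunity

The expected imbalance cost of utility $i$, divided by $p_d$, is
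$$C_i(\mu_i,\mu_{-i})=\mathbb E[\Delta_i\phi(\Delta)].$$
The per-unit cost in [1] is $p_d+p_dC_i/D_i$, with $D_i$ treated as a constant, so the two games are the same. The social cost and its optimal value are
$$T(\mu)=\sum_iC_i=\mathbb E[(S+\mu)\phi(S+\mu)],\qquad T^*=\inf_\mu T(\mu).$$

**Definition 2.** The *guarantee* of utility $i$ is $G_i=\sup_{m\in\mathbb R}C_i(0,m)$. The *price of fault immunity* is
$$\Pi(\phi)=\sup\frac{G_1+\dots+G_N}{T^*},$$
where the supremum is over all $N$ and all monotone factor models with $T^*>0$.

A random bid profile, independent of the errors and with integrable costs, is a *coarse correlated equilibrium* if
$$\mathbb E\,C_i(\mu_i,\mu_{-i})\le\mathbb E\,C_i(y,\mu_{-i})\qquad\text{for all }i\text{ and }y\in\mathbb R.$$
Pure and mixed Nash equilibria are special cases.

## III. Main Results: Robustness and Efficiency

### A. A Covariance Inequality for Load Imbalances

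Exact immunity fails even for symmetric errors. Take $\phi=\operatorname{sgn}$ and independent fair errors $X_1=\pm2$, $X_2=\pm1$. Then $C_2(0,0)=0$, but $C_2(0,2)=1/2$. The worst shift for utility 2 differs from the worst shift for utility 1, which is 0. We therefore need a bound that allows a different shift for every utility.

Let $W_k'$ be independent copies of the factors, and let $\delta_k\in\{0,1\}$ be independent fair coins. Define
$$\tilde Y_{ik}=f_{ik}(W_k)-f_{ik}(W_k'),\qquad Z_i=\sum_k\delta_k\tilde Y_{ik},\qquad Z=\sum_iZ_i .$$
The variable $Z$ is symmetric and has the same variance as $S$.

**Lemma 1.** *The following comparisons hold.*

1. *For every interval $I$, $\ \mathbb P(S\in I)\le\mathbb P(Z\in I-I)$, where $I-I=\{u-v:u,v\in I\}$.*
2. *Let $n(z)=z^2$, or $n(z)=\int(1-\cos\xi z)\,\nu(d\xi)$ for a measure $\nu\ge0$. Then $\mathbb E\,n(Z)\le\mathbb E\,n(S-q)$ for all $q$. In particular, this holds for $n(z)=|z|^\theta$ with $0<\theta\le2$.*

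**Theorem 1.** *Under a monotone factor model, for any non-decreasing $g_1,\dots,g_N:\mathbb R\to[0,1]$,*
$$\sum_{i=1}^N\operatorname{Cov}\big(X_i,g_i(S)\big)\ \le\ \mathbb E|Z|\ \le\ \min_q\mathbb E|S-q| . \tag{2}$$
*The constant 1 between the outer terms is best possible.*

**Remarks:** If all $g_i$ equal $g$, the left side is $\operatorname{Cov}(S,g(S))$ and the outer inequality is elementary. The content of (2) is that the $g_i$ may all differ, at no cost in $N$ or in the constant.

### B. Robustness of Truthful Bidding

**Theorem 2.** *Under a monotone factor model and an S-shaped spread,*
$$0\le G_i\le \bar G_i:=\mathbb E\big[Z_i\operatorname{sgn}(Z)\,\omega(|Z|)\big]\quad\text{for every }i,$$
*and $\sum_i\bar G_i=\mathbb E[|Z|\,\omega(|Z|)]$.*

The cap $\bar G_i$ involves no optimization and can be estimated by sampling. Comparing the sum of the caps with $T^*$ gives our main result.

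**Theorem 3.** *For the piece-wise linear model (1),*
$$\Pi(\phi)=\Gamma(\phi)=\max\Big\{\frac{\bar a}{\underline a},\ 1+\frac{\bar\beta}{\underline\beta}\Big\}. \tag{3}$$
*The supremum is approached by independent errors. For the symmetric model, $\Pi(\phi)=2$, and every monotone factor model with $\operatorname{Var}S=\sigma^2$ satisfies*
$$\sum_iG_i\le\Big(1+\frac{\beta}{a\sigma+\beta}\Big)T^*. \tag{4}$$

**Remarks:** (i) By (4), the symmetric market approaches exact efficiency and immunity, in relative terms, as its total uncertainty grows. This holds whatever the shapes of the errors. (ii) For $a_1=a_2=0$, the same proof gives $\Pi=1+\bar\beta/\underline\beta$.

Under (1), the truthful bid is the only one that carries a finite guarantee.

**Proposition 1.** *Suppose that $\omega$ is finite and $\phi$ is unbounded above and below. Then $\sup_mC_i(\mu_i,m)=\infty$ for every $\mu_i\ne0$.*

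### C. Efficiency of Equilibria and of Learning

**Corollary 1.** *Assume a monotone factor model and $\Pi=\Pi(\phi)<\infty$.*

1. *The largest cost increases that faults can inflict satisfy $\sum_i\big(G_i-C_i(0,0)\big)\le(\Pi-1)T^*$.*
2. *No coalition can lower its total cost by more than $(\Pi-1)T^*$ by deviating from the truthful profile.*
3. *Let the bid profile be random and independent of the errors. Suppose that every utility $i$ in a set $A$ has regret at most $r_i$ against truthful bidding, that is, $\mathbb E\,C_i(\mu_i,\mu_{-i})\le\mathbb E\,C_i(0,\mu_{-i})+r_i$. Then, whatever the others do,*
$$\sum_{i\in A}\mathbb E\,C_i\le\Pi T^*+\sum_{i\in A}r_i .$$

Part 3 applies to the empirical distribution of any sequence of bids. It therefore covers no-regret learning, even when the bids do not converge. The resulting efficiency bound is exact.

**Theorem 4.** *For the model (1), the supremum of $\mathbb E\,T(\mu)/T^*$ over all $N$, all monotone factor models with $T^*>0$, and all coarse correlated equilibria equals (3).*

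### D. Comparison with Other Settlement Rules

The operator could divide the bill $\Delta\phi(\Delta)$ in some other way, and so induce other bids. Suppose that the schedule is still the sum of quantity bids, and that each utility knows only its own error law $F_i$. A pure strategy is then a map $F_i\mapsto s_i(F_i)\in\mathbb R$.

**Theorem 5.** *Consider the model (1). For each $N$, choose arbitrary maps $s_1,\dots,s_N$. Let $\rho_N$ be the least $\rho$ such that $T\big(\sum_is_i(F_i)\big)\le\rho T^*$ for all independent errors, with $\rho_N=\infty$ if there is none. Then*
$$\liminf_{N\to\infty}\rho_N\ge1+\bar\beta/\underline\beta .$$

**Remarks:** With a symmetric price, decentralized information alone costs a factor 2 in the worst case, even among cooperative utilities. By Theorems 3 and 4, the existing single-price rule handles selfish behavior and arbitrary faults within that same factor.

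## IV. Main Results: Generalization

### A. Beyond Piece-Wise Linear Spot Pricing

**Theorem 6.** *Let $\phi$ be any spread as in Sec. II-B.*

1. *$\Gamma(\phi)\le\Pi(\phi)\le16\,\Gamma(\phi)$. In particular, $\Pi(\phi)$ is finite if and only if $\Gamma(\phi)$ is.*
2. *If $\phi$ is S-shaped, then $\Pi(\phi)\le\frac{24}{17}\Gamma(\phi)$.*
3. *If $\phi$ is odd and S-shaped, then $\Pi(\phi)\le2$. Equality holds if $\phi$ is bounded or jumps at 0.*
4. *If $\phi(s)=a\operatorname{sgn}(s)|s|^\theta$ with $a>0$ and $0<\theta\le1$, then $\Pi(\phi)=2^{1-\theta}$.*

**Remarks:** Part 1 covers staircase merit-order curves. It gives the operator a necessary and sufficient design condition: at every scale, the price must respond to a mismatch from balance, in each direction, about as strongly as it responds anywhere else. A steep segment far from balance is harmful because a faulty bid can move the market onto it. Part 3 covers every sign-preserving spread for which [1] proves fault immunity.

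### B. Beyond a Single Bus

Place the utilities at $d$ buses, and let $\boldsymbol\Delta\in\mathbb R^d$ be the vector of bus mismatches. Let the balancing cost be a convex function $\Phi(\boldsymbol\Delta)$ with $\Phi(0)=0$. The nodal spreads $(\phi_1,\dots,\phi_d)$ are a measurable choice of subgradient of $\Phi$. A utility at bus $b$ has cost $\mathbb E[\Delta_i\phi_b(\boldsymbol\Delta)]$. As before, $G_i$ is its worst-case truthful cost and $T^*$ is the infimum of the total cost.

**Theorem 7.** *Suppose that the errors are independent, that $\Phi(x)\ge\beta|\sum_bx_b|$ with $\beta>0$, and that each $\phi_b$ takes values in an interval of length $H$. Then*
$$\sum_iG_i\le\sqrt{2d}\,\frac H\beta\,T^*.$$
*For every $d\ge2$ there is such a market with $H=2\beta$ and $\sum_iG_i\ge\sqrt d\,T^*>0$.*

### C. Beyond Monotone Factor Models

The dependence assumption cannot be replaced by a condition on correlations.

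**Proposition 2.** *For $\phi=\operatorname{sgn}$ and $N=4^k-1$ with $k\ge1$, there are bounded, zero-mean, pairwise independent errors with $\sum_iG_i\ge\frac14\sqrt{N+1}\,T^*>0$.*

## V. Numerical Examples

Table I evaluates our formulas for price curves based on those used in [1]. The entries are closed-form values, rounded. They concern the imbalance cost only, and exclude the cost of the energy at the day-ahead price.

**Table I. Price of fault immunity**

| Spread | $\Pi(\phi)$ |
|---|---|
| Symmetric: $a=0.0034$, $\beta=0.2378$ | 2 |
| Fitted in [2]: $a_1=0.0034$, $a_2=0.0005$, $\beta_1=0.2378$, $\beta_2=0.3362$ | 6.8 |
| Fitted premiums with equal slopes | 2.41 |
| Continuous odd power law, exponent 0.9 | 1.07 |
| Continuous odd power law, exponent 1.15 | $\infty$ |

For the fitted curve, the worst case is set by the unequal slopes. Equalizing them lowers the factor from 6.8 to 2.41. For the symmetric curve, (4) gives ratios below 1.26, 1.13 and 1.07 at $\sigma=200$, $500$ and $1000$ MWh, respectively.

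## VI. Conclusion

For independent or monotone factor errors, single-price settlement does not need symmetry or unimodality to be robust within a constant factor. Under a symmetric piece-wise linear price, the worst-case costs of truthful bidding total at most twice the optimum. Under an asymmetric one, the exact factor is (3).

Several questions remain. We do not know whether $\Pi=\Gamma$ for every S-shaped spread, and we do not claim that the constants $16$ and $24/17$ are sharp. For Nash equilibria, Theorem 4 gives only an upper bound. Market power in the day-ahead market is outside our model.

## Appendix A. Summary of Theoretical Results

| Pricing model | Errors | Worst-case ratio $\sum_iG_i/T^*$ | Result |
|---|---|---|---|
| Piece-wise linear (1) | Monotone factor | exactly $\Gamma$ | Theorem 3 |
| Odd S-shaped | Monotone factor | at most 2 | Theorem 6(3) |
| S-shaped | Monotone factor | in $[\Gamma,\frac{24}{17}\Gamma]$ | Theorem 6(2) |
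| General spread | Monotone factor | in $[\Gamma,16\Gamma]$ | Theorem 6(1) |
| $d$ buses, $H=2\beta$ | Independent | in $[\sqrt d,2\sqrt{2d}]$ | Theorem 7 |
| $\operatorname{sgn}$ | Pairwise independent | unbounded | Proposition 2 |

## Appendix B. Proof of Theoretical Results

Write $Y_k=\sum_iY_{ik}$, and let $Y_k'$ be the same function of $W_k'$. Put
$$\tilde Y_k=Y_k-Y_k',\qquad S_{-k}=S-Y_k,\qquad Z_{-k}=Z-\delta_k\tilde Y_k .$$
Then $S=\sum_kY_k$ and $Z=\sum_k\delta_k\tilde Y_k$. Since the $f_{ik}$ are non-decreasing, $\tilde Y_{1k},\dots,\tilde Y_{Nk}$ are all non-negative or all non-positive. Hence
$$\sum_i|\tilde Y_{ik}|=|\tilde Y_k|. \tag{5}$$

Theorems 6(1) and 7 use Khintchine's inequality with Szarek's constant [16]. For independent fair signs $\varepsilon_k$ and real numbers $x_k$,
$$\mathbb E\Big|\sum_k\varepsilon_kx_k\Big|\ge\Big(\tfrac12\sum_kx_k^2\Big)^{1/2}. \tag{6}$$

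### A. Proof of Lemma 1

*Part 1.* Let $U,V$ be independent, with independent copies $U',V'$. We claim that
$$2\,\mathbb P(U+V\in I)\le\mathbb P(U-U'\in I-I)+\mathbb P(V-V'\in I-I). \tag{7}$$
Let $E=\{U+V\in I\}$, and define
$$\alpha(u)=\mathbb P(u+V\in I),\quad \gamma(v)=\mathbb P(U+v\in I),\quad r(u)=\mathbb P(u-U'\in I-I).$$
Almost surely on $E$, both $\alpha(U)$ and $\gamma(V)$ are positive.

If $u+v\in I$ and $U'+v\in I$, then $u-U'\in I-I$. So $\gamma(V)\le r(U)$ on $E$. Conditioning on $U$ gives
$$\mathbb E\Big[\mathbf 1_E\frac{\gamma(V)}{\alpha(U)}\Big]\le\mathbb E\Big[\mathbf 1_E\frac{r(U)}{\alpha(U)}\Big]\le\mathbb E\,r(U)=\mathbb P(U-U'\in I-I).$$
In the same way, $\mathbb E[\mathbf 1_E\,\alpha(U)/\gamma(V)]\le\mathbb P(V-V'\in I-I)$. Adding the two bounds and using $t+1/t\ge2$ proves (7).

For fixed coins, apply (7) to $U=\sum_k\delta_kY_k$ and $V=\sum_k(1-\delta_k)Y_k$. After averaging over the coins, both $U-U'$ and $V-V'$ have the law of $Z$. This proves part 1.

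*Part 2.* Let $\varphi_k$ be the characteristic function of $Y_k$. Then
$$\mathbb E\cos\xi Z=\prod_k\frac{1+|\varphi_k(\xi)|^2}{2}\ge\prod_k|\varphi_k(\xi)|\ge\mathbb E\cos\xi(S-q).$$
Subtract from 1 and integrate against $\nu$. For $0<\theta<2$, the function $|z|^\theta$ arises when $\nu$ is a multiple of $|\xi|^{-1-\theta}d\xi$. Finally, $\mathbb EZ^2=\operatorname{Var}S\le\mathbb E(S-q)^2$. ∎

The proof applies equally to the pair $(S_{-k},Z_{-k})$.

### B. Proof of Theorem 1

Let $g$ be non-decreasing with at most linear growth, and let $\underline Y_k=\min\{Y_k,Y_k'\}$. The variable $f_{ik}(W_k')$ has zero mean and is independent of $S$, so $\mathbb E[Y_{ik}g(S)]=\mathbb E[\tilde Y_{ik}g(S)]$. Exchange $W_k$ with $W_k'$, average the two expressions, and sum over $k$. This gives
$$\mathbb E[X_ig(S)]=\frac12\sum_k\mathbb E\Big[|\tilde Y_{ik}|\Big(g(S_{-k}+\underline Y_k+|\tilde Y_k|)-g(S_{-k}+\underline Y_k)\Big)\Big]\ge0. \tag{8}$$

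Say that an odd function $\psi$ of at most linear growth *dominates* $g$ if, for all $k$, $y\in\mathbb R$ and $x>0$,
$$\mathbb E\big[g(S_{-k}+y+x)-g(S_{-k}+y)\big]\le\mathbb E\,\psi(Z_{-k}+x). \tag{9}$$
This relation is preserved by translating $g$, by adding a constant to $g$, and by taking positive mixtures of pairs $(g,\psi)$.

Suppose that (9) holds, and apply it in (8) conditionally on $(W_k,W_k')$. The map $x\mapsto\mathbb E\,\psi(Z_{-k}+x)$ is odd, because $Z_{-k}$ is symmetric. Therefore
$$\begin{aligned}\mathbb E[X_ig(S)]&\le\frac12\sum_k\mathbb E\big[|\tilde Y_{ik}|\,\psi(Z_{-k}+|\tilde Y_k|)\big]
=\frac12\sum_k\mathbb E\big[\tilde Y_{ik}\,\psi(Z_{-k}+\tilde Y_k)\big]\\
&=\sum_k\mathbb E\big[\delta_k\tilde Y_{ik}\,\psi(Z)\big]=\mathbb E[Z_i\psi(Z)].\end{aligned}\tag{10}$$

We now show that $\operatorname{sgn}$ dominates every non-decreasing $g$ with values in $[0,1]$. Since $g=\int_0^1\mathbf 1\{g>\tau\}\,d\tau$, it suffices to treat the indicator of a half-line. In that case $s\mapsto g(s+y+x)-g(s+y)$ is the indicator of a half-open interval $I$ of length $x$, and $I-I=(-x,x)$. By Lemma 1(1) and symmetry,
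$$\mathbb P(S_{-k}\in I)\le\mathbb P(|Z_{-k}|<x)\le\mathbb P(-x<Z_{-k}\le x)=\mathbb E\operatorname{sgn}(Z_{-k}+x).$$

Hence (10) gives $\operatorname{Cov}(X_i,g_i(S))\le\mathbb E[Z_i\operatorname{sgn}Z]$. Summing over $i$ and applying Lemma 1(2) proves (2).

For sharpness, let $X_1=B-p$, where $B$ is Bernoulli with mean $p<1/2$, and let the other errors vanish. With $g_1=\mathbf 1_{(0,\infty)}$, the outer terms of (2) are $p(1-p)$ and $p$. Let $p\to0$. ∎

### C. Proof of Theorem 2

Let $j=\phi(0+)-\phi(0-)$, and let $\phi'$ be the right derivative away from 0. Because $\phi$ is S-shaped, the sets
$$J_\tau=\{0\}\cup\{s\ne0:\phi'(s)>\tau\},\qquad\tau>0,$$
are nested intervals. Write
$$\phi=\phi_0+\int_0^\infty r_\tau\,d\tau,\qquad r_\tau(s)=\int_0^s\mathbf 1_{J_\tau},$$
where $\phi_0$ is a non-decreasing step at 0 of total height $j$.

We first show that
$$\omega(L)=j+\int_0^\infty\min\{L,|J_\tau|\}\,d\tau\qquad(L>0). \tag{11}$$
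The inequality $\le$ is immediate. Since the $J_\tau$ are nested and contain 0, there is a closed interval $J\ni0$ of length $L$ that contains every $J_\tau$ of length at most $L$ and lies in the closure of all the others. Over $J$, the continuous part of $\phi$ increases by the integral in (11). An arbitrarily small shift places 0 in the interior of $J$ and adds $j$. This proves (11).

By the proof of Theorem 1, $j\operatorname{sgn}$ dominates $\phi_0$. We claim that $\operatorname{sgn}(z)\min\{|z|,t\}$ dominates $r_\tau$, where $t=|J_\tau|$.

If $t=\infty$, the left side of (9) is at most $x=\mathbb E(Z_{-k}+x)$.

If $t<\infty$, we may replace $r_\tau$ by $\kappa(s)=\operatorname{sgn}(s)\min\{|s|,t/2\}$. The function
$$h(u)=\kappa(u+x/2)-\kappa(u-x/2)$$
is non-negative, even and non-increasing in $|u|$. Its superlevel sets are symmetric intervals $I$, and every translate of such an $I$ has difference set $2I$. Apply Lemma 1(1) at each level and integrate. For every $y$,
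$$\mathbb E\,h(S_{-k}+y)\le\mathbb E\,h(Z_{-k}/2)=\mathbb E\big[2\kappa\big((Z_{-k}+x)/2\big)\big],$$
where the equality uses the symmetry of $Z_{-k}$. Since $2\kappa(z/2)=\operatorname{sgn}(z)\min\{|z|,t\}$, the claim follows.

Integrating over $\tau$ and using (11), we see that $\operatorname{sgn}(z)\,\omega(|z|)$ dominates $\phi(\cdot+m)$ for every $m$. Now (8) and (10) give $0\le C_i(0,m)\le\bar G_i$. The formula for the sum follows from $\sum_iZ_i=Z$. ∎

### D. Proof of Theorem 3

*Lower bound.* We show that $\Pi\ge\Gamma$ for every spread. Let $X_1=L(B-p)$, with $B$ Bernoulli of mean $p$, and let the other errors vanish. Then
$$C_1(0,m)=p(1-p)L\,\big[\phi(m-pL+L)-\phi(m-pL)\big]. \tag{12}$$
Thus $G_1=p(1-p)L\,\omega(L)$, while $T^*\le T(pL)=pL\,\phi(L)$. Letting $p\to0$ gives $\Pi\ge\omega(L)/\phi(L)$. Using $-X_1$ instead gives $\Pi\ge\omega(L)/(-\phi(-L))$.

*Upper bound.* Let $w(z)=|z|\,\omega(|z|)$. For any spread with $\Gamma<\infty$, the definition of $\Gamma$ gives
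$$\mathbb E\,w(S+\mu)\le\Gamma\,T(\mu)\qquad\text{for all }\mu. \tag{13}$$
Under (1), $\omega(L)=\bar aL+\beta_1+\beta_2$ for $L>0$, so $w(z)=\bar az^2+(\beta_1+\beta_2)|z|$. Theorem 2, Lemma 1(2) and (13) yield
$$\sum_iG_i\le\mathbb E\,w(Z)\le\mathbb E\,w(S+\mu)\le\Gamma\,T(\mu)$$
for every $\mu$. Hence $\Pi=\Gamma$.

For $\ell=1,2$, the ratio $\omega(L)/(a_\ell L+\beta_\ell)$ is monotone in $L$, with limits $(\beta_1+\beta_2)/\beta_\ell$ and $\bar a/a_\ell$. This gives the value (3).

In the symmetric case, let $e=\mathbb E|Z|\le\sigma$. Theorem 2 gives $\sum_iG_i\le a\sigma^2+2\beta e$, and Lemma 1(2) gives $T^*\ge a\sigma^2+\beta e$. For $\sigma>0$, the ratio of these bounds increases with $e$, which proves (4). For $\sigma=0$, both sides of (4) vanish. ∎

### E. Proofs of Proposition 1 and Corollary 1

By (8), $C_i(\mu_i,m)\ge\mu_i\,\mathbb E\,\phi(S+\mu_i+m)$. By monotone convergence, the right side tends to $\infty$ as $m$ tends to infinity with the sign of $\mu_i$. This proves Proposition 1.

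For Corollary 1, we have $G_i\ge0$ by (8), and $\sum_iG_i\le\Pi T^*$. The latter also holds when $T^*=0$, since then $S=0$ and (5) forces all errors to vanish.

Part 1 follows from $\sum_iC_i(0,0)=T(0)\ge T^*$.

For part 2, a coalition $A$ pays at most $\sum_{i\in A}G_i$ at the truthful profile. After deviating, it pays at least $T^*-\sum_{i\notin A}G_i$. The difference is at most $(\Pi-1)T^*$.

Part 3 follows by summing $\mathbb E\,C_i\le G_i+r_i$ over $A$. ∎

### F. Proof of Theorem 4

The upper bound follows from Corollary 1(3) and Theorem 3. For the lower bound we construct an equilibrium.

Replacing $\phi(s)$ by $-\phi(-s)$, and negating errors and bids, preserves all costs. We may therefore choose $L$ such that $\gamma=\omega(L)/\phi(L)>1$ is arbitrarily close to $\Gamma$. Fix a small $\eta>0$ with $(1-\eta)^4\gamma>1$.

*Step 1: the market.* Utility 1 has error $X_1=L(B-p)$, and $n$ further utilities have no error. Put
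$$P(m)=\mathbb E\,\phi(X_1+m),\qquad J(m)=C_1(0,m)\ge0,\qquad G=p(1-p)L\,\omega(L).$$
Then $C_1=\mu_1P(\mu)+J(\mu)$, and $C_i=\mu_iP(\mu)$ for $i>1$. The function $P(m)-\underline a\,m$ is non-decreasing. Also, $P$ is continuous except at $pL$ and $pL-L$, and $T$ is continuous.

On $(-L,0)$, the function $y\mapsto\phi(y+L)-\phi(y)$ is affine with supremum $\omega(L)$. It is therefore at least $(1-\eta)\omega(L)$ on some interval $[y_0-2r,y_0+2r]$ with $r>0$, which does not depend on $p$. Choose $p<\eta$ so small that
$$G\le\underline a\,r^2\qquad\text{and}\qquad p\,\phi(L)<(1-p)\beta_2 .$$
Then $P$ is negative to the left of $pL$ and positive to the right.

*Step 2: the bids faced by utility 1.* Choose $m_0$ within $r$ of $y_0+pL$ such that $P(m_0)\ne0$. Since $P$ is unbounded in both directions, there is a two-valued random variable $M$ with $\mathbb P(M=m_0)\ge1-\eta$ and $\mathbb E\,P(M)=0$. For every bid $y$,
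$$\mathbb E\,C_1(y,M)\ge\underline a\,y^2+\mathbb E\,J(M+y)\ge(1-\eta)^2G. \tag{14}$$
The last inequality follows from (12) if $|y|\le r$, and from $G\le\underline a\,r^2$ otherwise.

*Step 3: the bids faced by the others.* Let $t=(1-\eta)^3G$. Since $G=(1-p)\gamma\,T(pL)$,
$$t\ge(1-\eta)^4\gamma\,T(pL)>T(pL). \tag{15}$$
For each $u>0$ with $u\ne L$, there is a law on $\{pL-u,pL+u\}$ under which $P$ has mean zero. The mean of $T$ under this law tends to $T(pL)$ as $u\to0$, and to $\infty$ as $u\to\infty$. Mixing two such laws gives a non-constant variable $\zeta$, supported on finitely many continuity points of $P$, with
$$\mathbb E\,P(\zeta)=0,\qquad\mathbb E\,T(\zeta)=t .$$
The quantity $\mathbb E[MP(\zeta)]$ is zero if $M$ and $\zeta$ are independent. It is strictly negative if they are oppositely ordered. Mix these two couplings so that
$$-\eta t<\mathbb E[MP(\zeta)]<0 .$$

*Step 4: the equilibrium.* Set $\mu_i=M/n$ for $i>1$, and $\mu_1=\zeta+M/n-M$. Then $\mu=\zeta+M/n$, $\ \mu_{-1}=M$, and $\mu_{-i}=\zeta$ for $i>1$.

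For $i>1$, we have $n\,\mathbb E\,C_i\to\mathbb E[MP(\zeta)]<0$ as $n\to\infty$. Any fixed bid $y$ instead costs $y\,\mathbb E\,P(\zeta+y)\ge0$.

For utility 1,
$$\mathbb E\,C_1=\mathbb E\,T(\mu)-\mathbb E[MP(\mu)]\ \longrightarrow\ t-\mathbb E[MP(\zeta)]<(1+\eta)t<(1-\eta)^2G .$$
By (14), it has no profitable deviation either.

So the profile is a coarse correlated equilibrium for all large $n$. Its social cost tends to $t$, which by (15) is at least $(1-\eta)^4\gamma\,T^*$. Let $\eta\to0$ and then $\gamma\to\Gamma$. ∎

### G. Proof of Theorem 5

By reflection, assume $\beta_1\le\beta_2$. Suppose that $\rho_N\le\rho<\infty$ for infinitely many $N$, and let $N\to\infty$ along these values. Fix $0<p<1/2$ and put $L=1/N$. Let $F$ be the law of $L(B-p)$, let $F_0$ be the point mass at 0, and let $u_i=s_i(F)-s_i(F_0)$.

If every error has law $F_0$, then $T^*=0$. Hence $\sum_is_i(F_0)=0$.

If every error has law $F$, the total bid is $\sum_iu_i$. Jensen's inequality gives
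$$\beta_1\Big|\sum_iu_i\Big|\le T\Big(\sum_iu_i\Big)\le\rho\,T(0)\le\rho\big(\bar aNL^2+\beta_2L\sqrt N\big)=O(N^{-1/2}).$$
So some $i$ has $u_i\le O(N^{-3/2})=o(L)$.

Now give this utility the law $F$, and all the others $F_0$. The total mismatch is $LB-y$, where $y=pL-u_i\ge pL-o(L)$. Since $s\phi(s)\ge\max\{\beta_1s,-\beta_2s\}$, the social cost is at least
$$p\beta_1(L-y)+(1-p)\beta_2\,y\ \ge\ p(1-p)(\beta_1+\beta_2)L-o(L).$$
Here we used that the left side increases with $y$. On the other hand, $T^*\le pL(\beta_1+a_1L)$. Thus $\rho\ge(1-p)(1+\beta_2/\beta_1)$. Let $p\to0$. ∎

### H. Proof of Theorem 6

The bound $\Pi\ge\Gamma$ was shown for every spread in the proof of Theorem 3.

#### 1) Proof of Theorem 6(1)

Assume $\Gamma<\infty$. Let $\bar\omega$ be the least concave majorant of $\omega$ on $[0,\infty)$. Subadditivity gives $\omega(u)\le(1+u/L)\,\omega(L)$ for all $u\ge0$ and $L>0$, so $\bar\omega\le2\omega$. The function $\bar\omega$ is non-decreasing, and $\bar\omega(u)/u$ is non-increasing. Put $\Omega(L)=\int_0^L\bar\omega$. Then $\Omega$ is convex and non-decreasing, and concavity of $\bar\omega$ gives
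$$\Omega(\sqrt2L)\le2\,\Omega(L),\qquad\Omega(2L)\le2L\,\bar\omega(L). \tag{16}$$

*Step 1: conditioning.* Fix $m_1,\dots,m_N$ and let $g_i=\phi(\cdot+m_i)$. Condition on all the unordered pairs $\{W_k,W_k'\}$. Then $S$ is a constant plus $\sum_kt_k\varepsilon_k$, where $t_k=|\tilde Y_k|/2$ and the $\varepsilon_k$ are independent fair signs.

Discard the zero weights and relabel so that $t_1\ge t_2\ge\cdots$. Put $M_k=\sum_{l\ge k}t_l^2$ and $\tau_k=2\sqrt{M_k}$, with empty sums equal to 0. Let $H_{ik}$ be the conditional expectation of the increment of $g_i$ in the $k$-th term of (8).

*Step 2: a bound on each increment.* We claim that
$$H_{ik}\le4t_k\,\bar\omega(\tau_k)/\tau_k. \tag{17}$$
Fix also $\varepsilon_1,\dots,\varepsilon_{k-1}$, and absorb all constants into a translate $g$ of $\phi$. Let $R=\sum_{l\ge k}t_l\varepsilon_l$ and $R^{(l)}=R-t_l\varepsilon_l$. It suffices to bound
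$$H=\mathbb E\big[g(R^{(k)}+t_k)-g(R^{(k)}-t_k)\big].$$
Let $Q(y)=\int_{y-2t_k}^{y+2t_k}g$. Averaging over each sign in turn gives
$$\mathbb E[RQ(R)]=\sum_{l\ge k}\frac{t_l}2\int_{-t_l}^{t_l}\mathbb E\big[g(R^{(l)}+u+2t_k)-g(R^{(l)}+u-2t_k)\big]\,du .$$
The variable $R^{(l)}$ has the same law as $R^{(k)}+(t_k-t_l)\varepsilon_l$. Moreover, $|(t_k-t_l)\varepsilon_l+u|\le t_k$ for $|u|\le t_l$. Since $g$ is non-decreasing, every integrand is at least $H$. Hence $\mathbb E[RQ(R)]\ge M_kH$.

On the other hand, the symmetry of $R$ gives
$$\mathbb E[RQ(R)]=\tfrac12\,\mathbb E\big[|R|\big(Q(|R|)-Q(-|R|)\big)\big]\le2t_k\,\mathbb E\big[|R|\,\bar\omega(2|R|)\big]\le2t_k\sqrt{M_k}\,\bar\omega(\tau_k).$$
For the last step, bound $\bar\omega$ by a supporting line at $\tau_k$. Its slope and intercept are non-negative, and we have $\mathbb E|R|\le\sqrt{M_k}$ and $\mathbb ER^2=M_k$. This proves (17).

*Step 3: summation.* By (5), (17) and the monotonicity of $\bar\omega(u)/u$,
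$$\frac12\sum_{i,k}|\tilde Y_{ik}|\,H_{ik}\le\sum_k(\tau_k^2-\tau_{k+1}^2)\frac{\bar\omega(\tau_k)}{\tau_k}\le2\,\Omega(\tau_1).$$
Let $S'=\sum_kY_k'$, so that $S-S'=\sum_k2t_k\varepsilon_k$. By (16), (6) and Jensen's inequality,
$$\Omega(\tau_1)\le2\,\Omega(\tau_1/\sqrt2)\le2\,\mathbb E_\varepsilon\,\Omega(|S-S'|).$$
Fix $\mu$, and write $u=|S+\mu|$ and $u'=|S'+\mu|$. Convexity and (16) give
$$\Omega(|S-S'|)\le\tfrac12\Omega(2u)+\tfrac12\Omega(2u')\le u\,\bar\omega(u)+u'\bar\omega(u').$$
Take expectations and use (8) and (13):
$$\sum_iC_i(0,m_i)\le8\,\mathbb E[u\,\bar\omega(u)]\le16\,\mathbb E\,w(S+\mu)\le16\,\Gamma\,T(\mu).$$
The $m_i$ and $\mu$ were arbitrary. ∎

#### 2) Proof of Theorem 6(2) and 6(3)

Define
$$\lambda(z)=\min\{z^2,|z|\},\qquad r(z)=\tfrac13\min\{|z|^3,1\},\qquad n=\lambda-r .$$
Then $n(0)=n'(0)=0$ and $n''(z)=2(1-|z|)_+$. The function $(1-|z|)_+$ is the characteristic function of the Fejér law $\nu$. Hence $n(z)=2\int(1-\cos\xi z)\,\xi^{-2}\nu(d\xi)$, and Lemma 1(2) applies to $n$.

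Lemma 1(1) gives $\mathbb P(|S-q|\le s)\le\mathbb P(|Z|/2\le s)$ for all $s\ge0$. So $\mathbb E\,r(Z/2)\le\mathbb E\,r(S-q)$. With $v(z)=n(z)+r(z/2)$, we obtain
$$\mathbb E\,v(Z)\le\mathbb E\,\lambda(S-q).$$

The function $v$ is even. We check that $v(z)\ge\frac{17}{24}\lambda(z)$ and $v(z)\ge2\lambda(z/2)$ for $z\ge0$.

- On $[0,1]$, $\ v(z)=z^2-\frac7{24}z^3\ge\frac{17}{24}z^2\ge\frac12z^2$.
- On $[1,2]$, $\ v(z)=z-\frac13+\frac{z^3}{24}$. Thus $24v-17z=z^3+7z-8\ge0$, and $24v-12z^2=(2-z)(10z-z^2-4)\ge0$.
- On $[2,\infty)$, $\ v(z)=z=\lambda(z)=2\lambda(z/2)$.

Consequently $c=\lambda$ satisfies, for all $q$,
$$\mathbb E\,c(Z)\le\tfrac{24}{17}\,\mathbb E\,c(S-q),\qquad 2\,\mathbb E\,c(Z/2)\le\mathbb E\,c(S-q). \tag{18}$$
Rescaling the errors extends (18) to $c(z)=\min\{z^2,t|z|\}$ for every $t>0$. By Lemma 1(2), it also holds for $|z|$ and $z^2$. It therefore holds for all positive mixtures of these functions.

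If $\phi$ is S-shaped, (11) shows that $w$ is such a mixture. Theorem 2, the first part of (18), and (13) prove part 2.

If $\phi$ is also odd, the intervals $J_\tau$ are symmetric up to endpoints. Then $c(s)=s\phi(s)$ is such a mixture, and (11) gives $\omega(L)=2\phi(L/2)$. Thus $w(z)=4c(z/2)$. Theorem 2 and the second part of (18) yield
$$\sum_iG_i\le4\,\mathbb E\,c(Z/2)\le2\,T(\mu)\qquad\text{for all }\mu.$$
Finally, $\Gamma=\sup_L2\phi(L/2)/\phi(L)$. The ratio tends to 2 as $L\to0$ if $\phi$ jumps at 0, and as $L\to\infty$ if $\phi$ is bounded. This proves part 3. ∎

#### 3) Proof of Theorem 6(4)

Here $\Gamma=2^{1-\theta}$ and $w(z)=2^{1-\theta}a|z|^{1+\theta}$. Theorem 2, Lemma 1(2) and (13) give $\Pi\le\Gamma$. ∎

### I. Proof of Theorem 7

*Upper bound.* Take $W_k=X_k$. Let $S^{(b)}$ and $Z^{(b)}$ be the sums of $X_i$ and $Z_i$ over the utilities at bus $b$.

Fix a truthful utility $i$ at bus $b$, and fix all other bids. Integrating out the errors at the other buses turns $\phi_b(\boldsymbol\Delta)$ into a function $g_i(S^{(b)})$. This function is non-decreasing, because subgradients of a convex function are monotone. Its range has length at most $H$. Theorem 1, applied within the bus, gives
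$$\sum_{i\text{ at }b}G_i\le H\,\mathbb E|Z^{(b)}| .$$
The $Z^{(b)}$ are independent and symmetric. By (6) and the Cauchy–Schwarz inequality, $\sum_b\mathbb E|Z^{(b)}|\le\sqrt{2d}\,\mathbb E|Z|$.

The subgradient inequality gives $\sum_bx_b\phi_b(x)\ge\Phi(x)\ge\beta|\sum_bx_b|$. So $T^*\ge\beta\,\mathbb E|Z|$ by Lemma 1(2), and the upper bound follows.

*Lower bound.* Consider a star network with line capacity 3:
$$\Phi(x)=\beta\min\Big\{\|x-f\|_1:\ \sum_bf_b=0,\ |f_b|\le3\text{ for all }b\Big\}.$$
It satisfies the hypotheses with $H=2\beta$. At each bus, place one utility with a fair $\pm1$ error and one with no error.

On $(-\frac32,\frac32)^d$, the flow $f_b=x_b-\frac1d\sum_{b'}x_{b'}$ is feasible, so $\Phi(x)=\beta|\sum_bx_b|$ there. Truthful bidding therefore costs $\beta\,\mathbb E|S|\le\beta\sqrt d$ in total. Thus $0<T^*\le\beta\sqrt d$.

Now let the error-free utility at bus 1 bid $3$, and let those at the other buses bid $-5$. Near every resulting mismatch vector,
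$$\Phi(x)=\beta\Big(|x_1-3|-3-\sum_{b\ge2}x_b\Big).$$
The spread at bus 1 then equals $\beta$ times the error at that bus, so the uncertain utility there has guarantee at least $\beta$. The same holds at every bus. Hence $\sum_iG_i\ge\beta d\ge\sqrt d\,T^*$. ∎

### J. Proof of Proposition 2

Let $n=4^k$, let $W$ be uniform on $\{0,1\}^{2k}$, and put
$$\chi_v=(-1)^{v\cdot W},\qquad f=(-1)^{\sum_{l\le k}W_lW_{k+l}},\qquad \hat f(v)=\mathbb E[f\chi_v].$$
Factorizing over the $k$ pairs of coordinates gives $\hat f(v)=\pm n^{-1/2}$. The sum of all the $\hat f(v)$ is the value of $f$ at $W=0$, which is 1. So more than half of them are positive, including at least $n/2$ with $v\ne0$.

For $v\ne0$, set $X_v=(1+\hat f(v))\chi_v$. These $n-1$ errors are bounded, have zero mean, and are pairwise independent. With $m=1+\hat f(0)$,
$$S+m=n\,\mathbf 1\{W=0\}+f .$$
Hence $\operatorname{sgn}(S+m)=f$ and $0<T^*\le\mathbb E|S+m|=2$.

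If $\hat f(v)>0$, then $G_v\ge\mathbb E[X_vf]\ge n^{-1/2}$. Every other $G_v$ is non-negative, because a large enough shift makes the spread constant. Therefore $\sum_vG_v\ge\frac12\sqrt n\ge\frac14\sqrt n\,T^*$. ∎
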